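\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\csep}{c_{\rm Sep}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\Learn}{\mathrm{Learn}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Distributed Multi-task Reinforcement Learning\\ with Experience Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amani, Pahwa, Braverman and Yang proposed DistMT-LSVI, an algorithm by which $N$ agents learn $\epsilon$-optimal policies for $M$ unlabeled linear Markov decision processes (MDPs). Their main theorem bounds the cost per agent by $\Ot(d^3H^6(\epsilon^{-2}+\csep^{-2})M/N)$ episodes, for feature dimension $d$, horizon $H$ and task separation $\csep$. We give a short, self-contained proof. Its main step is that the planner's error is at most five times every value function computed during exploration. Its only concentration tool is Hoeffding's lemma, and it yields $H^4$ in place of $H^6$. The algorithm needs one correction, which is to replace negative regression predictions by zero. We show by example that the theorem is false without it.
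\end{abstract}

\section{Introduction}

When many agents meet the same tasks, a policy learned by one of them can serve all the others. \citet{amani} quantify this saving when the tasks are linear MDPs that arrive without labels. In their algorithm, DistMT-LSVI, an agent estimates the optimal value of its task and uses the estimate as a label. It learns a policy only if the label is new.

The difficulty lies in the guarantee for a single task, and there their proof invokes Lemma~3.2 of \citet{wang}. Written out in full, the argument has two layers. The first obtains confidence bounds, separately for exploration and for planning, from a self-normalized inequality for vector martingales and a covering bound. The second introduces auxiliary MDPs whose rewards are bonuses. It proves that exploration is optimistic for these MDPs, compares their optimal values, and expands the planning error as a value in the last of them.

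In this paper we simplify both layers. Planning is treated as one more iteration of exploration, so there is a single confidence event. That event follows from a least-squares identity and a scalar Hoeffding bound on one grid, with no self-normalized inequality. The auxiliary MDPs are replaced by a two-line comparison of functions that the algorithm already computes (Lemma~\ref{lem:compare}). The whole proof consists of Section~\ref{sec:proof} and Appendix~\ref{app:proofs}.

Two points in the original statement need care. First, its truncation rule must be corrected as described in the abstract. Second, the ``sufficiently large'' multipliers in its episode budgets must be allowed to contain logarithms, as the $\Ot$ bound permits. Section~\ref{sec:examples} proves that neither point can be avoided. Appendix~\ref{app:abs}, which the main proof does not use, shows that absolute multipliers do suffice under a mild condition.

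\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The Euclidean norm is $\|x\|$, the $i$th basis vector is $e_i$, and $\Ot$ hides logarithmic factors.

\section{Problem formulation}

\paragraph{Finite-horizon MDPs.} The $M$ tasks have a common state space, action space, horizon $H$ and initial state $s_0$. Task $m$ has unknown transition kernels $\Pb_{m,h}$ and unknown deterministic rewards $r_{m,h}\in[0,1]$, for $h\in[H]$. We omit $m$ when the task is fixed, and write $\Pb_h[f](s,a)$ for the mean of $f$ at the next state. As usual, functions are assumed measurable and the maxima taken by the algorithm are attained.

\paragraph{Policy and value functions.} The value of a policy $\pi$ and the optimal value lie in $[0,H]$, vanish at step $H+1$, and satisfy
\[
V_h^\pi(s)=(r_h+\Pb_h[V_{h+1}^\pi])(s,\pi_h(s)),\qquad
V_h^*(s)=\max_a\,(r_h+\Pb_h[V_{h+1}^*])(s,a).
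\]

\paragraph{Interaction protocol.} In each round, each of the $N$ agents is assigned an independent uniformly random task and is not told which one. It plays episodes of that task and may exchange messages with a server.

\paragraph{Linear function approximation.} We use the two assumptions of \citet{amani}. The normalization of the measures is written in the form that their proof uses.

\begin{assumption}[Linear MDPs]\label{as:lin}
There is a known map $\phi$ into $\mathbb R^d$ with $\|\phi(s,a)\|\le1$ such that, for each task and step, $r_h=\langle\eta_h,\phi\rangle$ and $\Pb_h[f]=\langle\int f\,d\mu_h,\phi\rangle$. Here $\|\eta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\sup|f|$.
\end{assumption}

\begin{assumption}[Task separability]\label{as:sep}
For a known $\csep\in(0,H]$, all $m\ne m'$ satisfy $|V_{m,1}^*(s_0)-V_{m',1}^*(s_0)|>\csep$.
\end{assumption}

\paragraph{Goal.} Every agent should end with an $\epsilon$-optimal policy for every task, meaning one with $V_1^\pi(s_0)\ge V_1^*(s_0)-\epsilon$. The cost is the number of episodes per agent.

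\section{Distributed Multi-Task LSVI}\label{sec:alg}

We write the exploration and planning routines of \citet{amani} as one loop. The positive part in \eqref{eq:Q} is our only change to them. Ties may be broken by any rule.

\paragraph{Algorithm 1: $\Learn(\beta,K)$.} Put $(g_h^k,\kappa_k)=(0,1+1/H)$ for $k\le K$ (exploration) and $(g_h^k,\kappa_k)=(r_h,1)$ for $k=K+1$ (planning). For $k=1,\dots,K+1$, set $V_{H+1}^k=0$ and compute, for $h=H,\dots,1$,
\begin{align}
\Lambda_h^k&=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad
u_h^k=\min\{\beta\|\phi\|_{(\Lambda_h^k)^{-1}},H\},\notag\\
\theta_h^k&=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\,[g_h^k(s_h^\tau,a_h^\tau)+V_{h+1}^k(s_{h+1}^\tau)],\notag\\
Q_h^k&=\min\{\langle\theta_h^k,\phi\rangle_++\kappa_ku_h^k,\;H\},\label{eq:Q}\\
V_h^k(s)&=\max_aQ_h^k(s,a),\qquad \pi_h^k(s)\in\argmax_aQ_h^k(s,a).\notag
\end{align}
If $k\le K$, play one episode $(s_h^k,a_h^k)_h$ with $\pi^k$, record its rewards, and put $\phi_h^k=\phi(s_h^k,a_h^k)$. After the loop, output the \emph{estimate} $\hat V=V_1^{K+1}(s_0)$ and the \emph{policy} $\pi=\pi^{K+1}$, which is encoded by $(\theta_h^{K+1},\Lambda_h^{K+1})_h$.

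\paragraph{Algorithm 2: DistMT-LSVI.} The server keeps a list of groups, initially empty. Each group has a set of estimates and one policy. A number \emph{matches} a group if it is within $\csep/2$ of all the estimates in that group. Each of the $T$ rounds has three steps.
\begin{enumerate}
\item Every agent calls $\Learn(\beta_1,K_1)$ and sends its estimate to the server.
\item If the estimate matches a group from an earlier round, the agent returns that group's policy. Otherwise it calls $\Learn(\beta_2,K_2)$, returns the resulting policy, and sends it to the server.
\item The server goes through the agents in order. It adds each estimate to a matching group if there is one, and otherwise opens a group with that agent's estimate and policy. It then sends the new groups' policies to all agents.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:lin} and~\ref{as:sep} hold and $\delta,\epsilon\in(0,1)$. Put $T=\lceil6M\log(M/\delta)/N\rceil$, $p=\delta/(8NT)$, $\alpha_1=\csep/2$ and $\alpha_2=\epsilon$. For $j=1,2$, let
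\begin{equation}\label{eq:par}
\beta_j\ge8dH\sqrt{\log(4dHK_j/p)}
\qquad\text{and}\qquad
25H\beta_j\sqrt{d\log(1+K_j)/K_j}\le\alpha_j .
\end{equation}
Then each agent plays at most $T(K_1+K_2)$ episodes. With probability at least $1-\delta$, every agent returns an $\epsilon$-optimal policy for its assigned task in every round, and after round $T$ every agent holds an $\epsilon$-optimal policy for each of the $M$ tasks.
\end{theorem}

To recover the original formulation, take equality in the first condition of \eqref{eq:par}. The second becomes
\[
K_j\ge200^2\,d^3H^4\alpha_j^{-2}\log(4dHK_j/p)\log(1+K_j),
\]
which holds for every $K_j$ above a threshold of size $\Ot(d^3H^4\alpha_j^{-2})$. In particular, it holds for the original budgets
\[
K_1=c_{K_1}\frac{d^3H^6}{\csep^2}\log\frac{dHM}{\delta\csep},\qquad
K_2=c_{K_2}\frac{d^3H^6}{\epsilon^2}\log\frac{dHM}{\delta\csep}
\]
whenever $c_{K_1}$ and $c_{K_2}$ are sufficiently large. At the threshold, the cost per agent is
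$\Ot(d^3H^4(\epsilon^{-2}+\csep^{-2})\lceil M/N\rceil)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use three lemmas, proved in Appendix~\ref{app:proofs}. They concern one call of $\Learn(\beta,K)$ with
\begin{equation}\label{eq:beta}
8dH\sqrt{\log(4dHK/p)}\le\beta\le K .
\end{equation}
Both pairs in \eqref{eq:par} satisfy this, because $\alpha_j\le H$. Define the exact backup and the transition noise by
\[
B_h^k=g_h^k+\Pb_h[V_{h+1}^k],\qquad
\xi_h^k(f)=f(s_{h+1}^k)-\Pb_h[f](s_h^k,a_h^k).
\]
The first lemma says that the regression error uses up only half of the bonus.

\begin{lemma}\label{lem:conf}
With probability at least $1-p$, for all $h\in[H]$ and $k\in[K+1]$,
\begin{gather}
\min\{B_h^k+\tfrac12u_h^k,\,H\}\le Q_h^k\le B_h^k+\tfrac52u_h^k\quad\text{at every }(s,a),\label{eq:sand}\\
-\sum_{\tau=1}^K\xi_h^\tau(V_{h+1}^\tau)\le\beta\sqrt K.\label{eq:noise}
\end{gather}
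\end{lemma}

The unused half makes every exploration value a bound on the planning error.

\begin{lemma}\label{lem:compare}
On the event of Lemma~\ref{lem:conf}, we have $V_h^*\le V_h^{K+1}\le V_h^\pi+5V_h^k$ for all $h\in[H]$ and $k\in[K]$.
\end{lemma}

The exploration values are small on average.

\begin{lemma}\label{lem:sum}
On the same event, $\sum_{k=1}^KV_1^k(s_0)\le5H\beta\sqrt{dK\log(1+K)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The episode count is immediate. There are at most $2NT$ calls of $\Learn$. Apply Lemma~\ref{lem:conf} to each, conditionally on its task and the past, and average Lemma~\ref{lem:compare} over $k$. By Lemma~\ref{lem:sum} and \eqref{eq:par}, with probability at least $1-\delta/4$ every call of $\Learn(\beta_j,K_j)$, $j=1,2$, satisfies
\begin{equation}\label{eq:call}
V_1^*(s_0)\le\hat V\le V_1^\pi(s_0)+\alpha_j\le V_1^*(s_0)+\alpha_j .
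\end{equation}
With $j=2$, this says that each policy learned in Step~2 is $\epsilon$-optimal. With $j=1$, it says that two estimates differ by at most $\csep/2$ if they come from the same task, and by more than $\csep-\csep/2$ otherwise.

By induction over the server's updates, there is therefore exactly one group for each task processed so far, and an estimate matches only the group of its own task. An agent whose estimate opens a group had no match in Step~2, so it has supplied a policy. Hence all stored and returned policies are $\epsilon$-optimal for their tasks.

Finally, some task is never assigned with probability at most $M(1-1/M)^{NT}$. This is zero if $M=1$, and at most $M(\delta/M)^6\le\delta/2$ otherwise.
\end{proof}

\section{Examples}\label{sec:examples}

Two examples justify the qualifications made in the introduction. Each is a single deterministic task. \citet{amani} place no condition on ties, and we give them to the smallest action.

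\paragraph{The truncation must be corrected.} Omit the positive part in \eqref{eq:Q}, as the original algorithm does. A bonus capped at $H$ then cannot offset a very negative prediction, and the optimism step in Lemma~5 of \citet{amani} fails.

Take $H=2$, $n\ge144$, $d=3n$ and $\beta\ge2$. The states are $s_0=0,1,\dots,n$ and the actions are $1,\dots,n+1$. For $i\in[n]$ and every action $a$, let
\[
\phi(0,i)=\phi(i,a)=e_i,\qquad
\phi(0,n+1)=\tfrac12e_{n+1}-\tfrac1{2\sqrt n}\textstyle\sum_{i\le n}e_i .
\]
Write $\delta_i$ for the point mass at $i$. At both steps let $\mu^{(i)}=\delta_i$ for $i\in[n]$, let $\mu^{(n+1)}=2\delta_1+n^{-1/2}\sum_{i\le n}\delta_i$, and let the other coordinates vanish. Let $\eta_1=2e_{n+1}$ and $\eta_2=0$. Assumption~\ref{as:lin} holds because $n+(2+\sqrt n)^2\le d$. The only reward is $1$, earned by action $n+1$ at the first step.

We claim that this action is never selected there if $K\le(\beta n/48)^2$. Suppose that by iteration $k\le K+1$ it has not been played, and that action $i$ has been played $n_i$ times at the first step. Then $V_2^k(i)\ge\min\{\beta/\sqrt{1+n_i},2\}$. Coordinate $i\in[n]$ of $\theta_1^k$ is $V_2^k(i)\,n_i/(1+n_i)$, and its other coordinates vanish.

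If some $n_i=0$, then $Q_1^k(0,i)=H$, so action $n+1$ is not selected. Otherwise at least $n/2$ indices satisfy $1+n_i\le2n_i\le4K/n$, and so
\[
\langle\theta_1^k,\phi(0,n+1)\rangle\le-\min\Big\{\frac{\beta n}{16\sqrt K},\frac{\sqrt n}4\Big\}\le-3 .
\]
Since $\kappa_ku_1^k\le3$, we get $Q_1^k(0,n+1)\le0<Q_1^k(0,1)$, which proves the claim. The prescribed $\beta$ is $\Omega(d)$. Thus the output policy has value $0$ for budgets up to order $d^4$, contrary to the claimed $\Ot(d^3)$.

\paragraph{The multipliers cannot always be absolute.} Take $H=1$, $d=2$, one state, and actions $x\in[0,1]$, with $\phi(x)=(1,x)/\sqrt2$ and $r(x)=x$. Let $\lambda_k=e_2^\top\Lambda_1^ke_2$. Cauchy--Schwarz gives $x^2/2\le\lambda_k\|\phi(x)\|_{(\Lambda_1^k)^{-1}}^2$, so every action $x\ge\sqrt{2\lambda_k}/\beta$ has the maximal score $Q_1^k(x)=1$. The selected action is therefore at most $\sqrt{2\lambda_k}/\beta$, and $\lambda_{k+1}\le(1+\beta^{-2})\lambda_k$.

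It follows that the output has value at most $\sqrt2\,e^{K/(2\beta^2)}/\beta$. Accuracy $\epsilon=1/2$ thus requires $K\ge\beta^2\log(\beta^2/8)$. With absolute multipliers, the original $K_2$ and $\beta_2^2$ are both of order $\log(1/\delta)$, which violates this requirement as $\delta\to0$.

\section{Related Work}

\paragraph{Multi-task RL.} The model, the algorithm and the theorem are due to \citet{amani}. Our argument for grouping tasks is a shortened form of theirs. Clustering of unlabeled tasks appears earlier in \citet{brunskill}.

\paragraph{Reward-free exploration.} The routine $\Learn$ is essentially that of \citet{wang}. The closest analysis is by \citet[Appendix~D]{chen}, who already save a factor $H^2$ for linear MDPs, so the exponent $4$ is not new. Their approach raises the exploration reward from $u/H$ to $u$ and uses auxiliary truncated value functions. Lemma~\ref{lem:compare} needs neither. The idea of bounding an error inductively by the exploration index comes from the tabular work of \citet{fiechter} and \citet{kaufmann}, where the index is designed for that purpose. We observe that the values computed by DistMT-LSVI already have this property. A different algorithm, due to \citet{wagenmaker}, has better dependence on $d$.

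\paragraph{Confidence bounds.} Discretizing the parameters of the value functions is due to \citet{jin}, who combine it with the self-normalized inequality of \citet{abbasi}. We use instead the classical least-squares argument, familiar from general function approximation \citep{russo}, and put the regression error on the same grid. The determinant computation in Lemma~\ref{lem:sum} is the standard elliptical potential bound \citep{abbasi}.

\section{Conclusion}

Once its truncation is corrected, the guarantee for DistMT-LSVI follows from one confidence event, one comparison of value functions and one telescoping sum. The proof still uses a grid of dimension $d^2+2d$, which accounts for two of the three powers of $d$. We leave open whether the same algorithm is correct with a substantially smaller bonus.

\appendix

\section{Proofs of Section~\ref{sec:alg}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:conf}}

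\paragraph{A scalar bound.} Put $R=4dHK$. Hoeffding's lemma \citep{hoeffding} states that a centered variable $\xi$ with values in an interval of length $H$ satisfies $\E e^{\lambda\xi}\le e^{\lambda^2H^2/8}$ for all real $\lambda$.

Fix $h$ and $k$. Let the number $x_\tau$ and the $[0,H]$-valued function $f_\tau$ be determined before $s_{h+1}^\tau$ is drawn. Taking $\lambda=4x_\tau/H^2$ shows that $\exp\big(\frac2{H^2}(2x_\tau\xi_h^\tau(f_\tau)-x_\tau^2)\big)$ has conditional mean at most $1$. Multiply over $\tau<k$ and apply Markov's inequality. We obtain
\begin{equation}\label{eq:hoef}
\sum_{\tau<k}\big(2x_\tau\xi_h^\tau(f_\tau)-x_\tau^2\big)\le\beta^2/8
\end{equation}
except with probability $e^{-\beta^2/(4H^2)}$, which is at most $pR^{-16d^2}$ by \eqref{eq:beta}.

\paragraph{The event.} We require \eqref{eq:hoef} for two kinds of choices. The first is $k=K+1$, $x_\tau=-\beta/\sqrt K$ and $f_\tau=V_{h+1}^\tau$, for each $h$. Rearranged, it gives \eqref{eq:noise}. The second is, for each $h$ and $k$,
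\[
x_\tau=\langle w,\phi_h^\tau\rangle,\qquad
f_\tau(s)=f_{y,A}(s):=\sup_a\min\{\langle y,\phi(s,a)\rangle_++\|A\phi(s,a)\|,\,H\},
\]
where the entries of $w,y\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$ range over the multiples of $\gamma=R^{-3}$ in $[-R,R]$. There are at most $H+H(K+1)(2R^4+1)^{3d^2}\le R^{16d^2}$ choices in all, so they hold together with probability at least $1-p$.

Now take any $(w,y,A)$ with entries in $[-R,R]$ and round it to the grid. This moves $x_\tau$ by at most $d\gamma$, the function $f_{y,A}$ by at most $2d\gamma$, and its noise by at most $4d\gamma$. Since $|x_\tau|\le dR$ and $|\xi_h^\tau|\le H$, the sum in \eqref{eq:hoef} moves by at most $12d^2KR\gamma\le1$. Hence that sum is at most $\beta^2/8+1$ for all such triples at once.

\paragraph{The regression error.} Fix $h,k$ and drop them from $\theta,\Lambda,u,Q,B$. By Assumption~\ref{as:lin}, $B=\langle\tilde\theta,\phi\rangle$ for some $\tilde\theta$ with $\|\tilde\theta\|\le2H\sqrt d$. Put $w=\theta-\tilde\theta$, $x_\tau=\langle w,\phi_h^\tau\rangle$ and $\xi_\tau=\xi_h^\tau(V_{h+1}^k)$. The definition of $\theta$ reads $\Lambda w=\sum_{\tau<k}\phi_h^\tau\xi_\tau-\tilde\theta$. Take the inner product with $2w$ and subtract $\|w\|_\Lambda^2=\|w\|^2+\sum_{\tau<k}x_\tau^2$. This gives
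\[
\|w\|_\Lambda^2=\sum_{\tau<k}(2x_\tau\xi_\tau-x_\tau^2)+\|\tilde\theta\|^2-\|\theta\|^2 .
\]

The sum is of the kind just bounded. Indeed, the positive part makes the cap on the bonus redundant in \eqref{eq:Q}. So $V_{h+1}^k=f_{y,A}$ with $y=\theta_{h+1}^k$ and $A=\kappa_k\beta(\Lambda_{h+1}^k)^{-1/2}$, or with $y=0$ and $A=0$ if $h=H$. Every design matrix dominates $I$, so every regression vector has norm at most $2HK$, and $A$ has operator norm at most $2\beta\le2K$. All entries of $(w,y,A)$ thus lie in $[-R,R]$, and
\[
\|w\|_\Lambda^2\le\beta^2/8+1+4dH^2\le\beta^2/4 .
\]
Since $B\ge0$, Cauchy--Schwarz gives $|\langle\theta,\phi\rangle_+-B|\le|\langle w,\phi\rangle|\le\frac\beta2\|\phi\|_{\Lambda^{-1}}$. Where $u<H$, the right side is $u/2$, and \eqref{eq:sand} follows from $1\le\kappa_k\le2$. Where $u=H$, we have $Q=H$ and \eqref{eq:sand} is immediate. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

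We use backward induction from step $H+1$, where all the functions vanish. By \eqref{eq:sand} and the induction hypothesis, $Q_h^{K+1}\ge\min\{r_h+\Pb_h[V_{h+1}^*],H\}$. Maximizing over actions gives $V_h^{K+1}\ge V_h^*$.

For the other inequality, note that $u_h^{K+1}\le u_h^k$ because $\Lambda_h^{K+1}\succeq\Lambda_h^k$. Evaluate all state-action functions at $(s,\pi_h(s))$. The upper bound in \eqref{eq:sand}, the induction hypothesis and the lower bound in \eqref{eq:sand} give, in turn,
\begin{align*}
V_h^{K+1}(s)-V_h^\pi(s)
&\le\min\{\Pb_h[V_{h+1}^{K+1}-V_{h+1}^\pi]+\tfrac52u_h^{K+1},\,H\}\\
&\le5\min\{\Pb_h[V_{h+1}^k]+\tfrac12u_h^k,\,H\}\le5Q_h^k\le5V_h^k(s).\tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Lemma~\ref{lem:sum}}

Fix $h$ and put $z_k=\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}^2\in[0,1]$. Since $\det\Lambda_h^{k+1}=(1+z_k)\det\Lambda_h^k$,
\begin{equation}\label{eq:det}
\sum_{k=1}^Kz_k\le2\sum_{k=1}^K\log(1+z_k)=2\log\det\Lambda_h^{K+1}\le2d\log(1+K).
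\end{equation}
The action $a_h^k$ is greedy, so \eqref{eq:sand} gives
\[
V_h^k(s_h^k)-V_{h+1}^k(s_{h+1}^k)\le\tfrac52\beta\sqrt{z_k}-\xi_h^k(V_{h+1}^k).
\]
By Cauchy--Schwarz, \eqref{eq:det} and \eqref{eq:noise}, the right side sums over $k$ to at most
\[
\tfrac52\beta\sqrt{2dK\log(1+K)}+\beta\sqrt K\le5\beta\sqrt{dK\log(1+K)}.
\]
Summing over $h$ telescopes the left side to $\sum_kV_1^k(s_0)$. \qed

\section{An auxiliary lemma on absolute constants}\label{app:abs}

Theorem~\ref{thm:main} is now proved. This appendix complements the second example of Section~\ref{sec:examples} by showing when the multipliers can be absolute. It gives up one factor $H$ in the error in order to move the logarithm of \eqref{eq:det} to a lower-order term. Put $\ell=\log(1+K)$ and
\[
\rho_n=H^2\beta\sqrt{d/n}+dH\beta^2\ell/n .
\]

\begin{lemma}\label{lem:abs}
Under \eqref{eq:beta}, with probability at least $1-2p$, the event of Lemma~\ref{lem:conf} holds and $\min_{k\le K}V_1^k(s_0)\le520\rho_K$.
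\end{lemma}

\begin{proof}
Write $v_k=V_1^k(s_0)$ and $m_n=\min_{k\le n}v_k$. Let $\E_k$ denote expectation given the episodes before $k$. For $j\le k\le K$, put $X_{jk}=\sum_h(u_h^k)^2/u_h^j\in[0,H^2]$, with both bonuses evaluated at $(s_h^k,a_h^k)$. The denominators are positive because $\Pb_h[1]=1$ forces $\phi\ne0$.

By \eqref{eq:sand}, $V_h^j(s)$ dominates both $\Pb_h[V_{h+1}^j](s,a)$ and $u_h^j(s,a)/2$ for every $a$. Hence $\E_ku_h^j\le2\E_kV_h^j(s_h^k)\le2v_j$. Also $v_k\le\frac52\E_k\sum_hu_h^k$ by \eqref{eq:sand}. Cauchy--Schwarz now gives
\begin{equation}\label{eq:cs}
v_k^2\le13Hv_j\,\E_kX_{jk}.
\end{equation}

Fix $h$ and $j$, let $z_k$ be as in \eqref{eq:det}, and put $c_k=\|(\Lambda_h^k)^{-1}\phi_h^k\|_{\Lambda_h^j}$. Cauchy--Schwarz gives $z_k\le c_k\|\phi_h^k\|_{(\Lambda_h^j)^{-1}}$, so $(u_h^k)^2/u_h^j\le\beta c_k+\beta^2z_k/H$. The nonnegative quantity $\tr(\Lambda_h^j(\Lambda_h^k)^{-1})$ equals $d$ at $k=j$. By the Sherman--Morrison formula, it drops by $c_k^2/(1+z_k)$ in episode $k$. Thus $\sum_{k\ge j}c_k^2\le2d$, and for $j\le n\le K/2$,
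\[
\sum_{k=n+1}^{2n}X_{jk}\le H\beta\sqrt{2dn}+2d\beta^2\ell .
\]

Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp((\frac12\E_kX_{jk}-X_{jk})/H^2)$ has conditional mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-p$, all these pairs $j,n$ satisfy
\[
\sum_{k=n+1}^{2n}\E_kX_{jk}\le2\sum_{k=n+1}^{2n}X_{jk}+2H^2\log(K^2/p)\le5n\rho_n/H ,
\]
where the last step uses \eqref{eq:beta}. Choose $j\le n$ with $v_j=m_n$ and average \eqref{eq:cs} over $n<k\le2n$. This yields $m_{2n}^2\le65m_n\rho_n$. As $m_1\le H\le\rho_1$ and $\rho_n\le2\rho_{2n}$, induction gives $m_n\le260\rho_n$ for all powers of two $n\le K$. The largest of them has $\rho_n\le2\rho_K$.
\end{proof}

To apply the lemma, let $M\ge2$ and $N\le6M\log(M/\delta)$, so that $1/p\le96(M/\delta)^2$. For an accuracy $\alpha\le1$, take the parameters of Lemma~5 of \citet{amani}:
\[
L=\log\frac{dHM}{\delta\alpha},\qquad K=\lceil c_Kd^3H^6L/\alpha^2\rceil,\qquad\beta=c_\beta dH\sqrt L .
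\]
(Their theorem prints $\csep$ in the logarithm of $K_2$, where that lemma has $\epsilon$.) For large $c_K$ we have $\log(4dHK/p)=O(L\log c_K)$, so \eqref{eq:beta} holds with $c_\beta$ of order $\sqrt{\log c_K}$. Moreover,
\[
\frac{\rho_K}\alpha\le\frac{c_\beta}{\sqrt{c_K}}+\frac{c_\beta^2}{c_K}\cdot\frac{\alpha\ell}{H^3},
\qquad \ell=O\big(\log c_K+\log(H/\alpha)+\log(d+L)\big).
\]
If $\alpha\log(d+L)\le H^3$, then $\alpha\ell/H^3=O(\log c_K)$, and a large absolute $c_K$ gives $2600\rho_K\le\alpha$. When this condition holds for $\alpha_1$ and $\alpha_2$, Lemmas~\ref{lem:compare} and~\ref{lem:abs} give \eqref{eq:call} for all calls with probability at least $1-4NTp=1-\delta/2$. The conclusion of Theorem~\ref{thm:main} then follows as before, with absolute multipliers.

\end{document}
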